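\documentclass{article}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bp}{\widehat\beta_{PLS}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\bar}{\overline}
\title{\textbf{The exact order of the prediction loss of PLS regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the order of the prediction loss of the Partial Least Squares (PLS) estimator in the Gaussian linear model with fixed design. For any number $K$ of components, one explicit deterministic quantity bounds the loss from above and from below with probability $1-\delta$. The result needs no preliminary test, no minimal signal and no condition on the design. The multiplicative factor in both bounds is of order $K/\delta^2$, and we prove that this order is optimal. We then sharpen the known bound for single component PLS, first with a better test and then with a correction of the PLS coefficients which applies for every $K$.
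\end{abstract}

\section{Introduction}

Consider the linear model
\begin{equation}\label{eq:model}
Y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N_n(0,\tau^2I_n),
\end{equation}
where $X\in\RR^{n\times p}$ is deterministic, $\tau>0$, and $p$ may exceed $n$. We set $\Sigma=X^TX/n$, $\hat\sigma=X^TY/n$ and $\sigma=\Sigma\beta$. The quality of a vector $u\in\RR^p$ is measured by its prediction loss $L(u)=\frac1n\|X(u-\beta)\|^2$.

The PLS estimator $\bp$ is a least squares fit on $K$ directions which are themselves computed from $Y$. This double use of the response is the main obstacle to its analysis. Asymptotic results for random designs are due to \citet{CK} and \citet{CF17,CF19}. For a fixed design, \citet{BGL} give a bound under a low noise condition. \citet{HR} decompose the error by means of the random residual polynomial and study data-driven stopping rules.

Our starting point is Theorem~3.1 of \citet{CGM23}, which concerns $K=1$. Their estimator $\hat\beta_\delta$ equals $\bp$ if $\hat\sigma^T\Sigma\hat\sigma$ passes a test, and $0$ otherwise. With probability at least $1-\delta$,
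\begin{equation}\label{eq:old}
L(\hat\beta_\delta)\le 2B_1+C_\delta\frac{\tau^2}{n}\max\left(\frac{\Tr(\Sigma)}{\lambda},\frac{\rho(\Sigma)\Tr(\Sigma)}{\lambda^2}\right),\qquad \lambda=\frac{\sigma^T\Sigma\sigma}{\|\sigma\|^2},
\end{equation}
where $B_1=\min_{a\in\RR}L(a\sigma)$. \citet{CGM24} treat $K$ components, either under a lower bound on the signal or after a ridge regularization. Their bounds involve condition numbers of the Krylov basis. These results are upper bounds, and they do not describe the PLS estimator itself when the signal is weak.

We have two objectives:
\begin{itemize}
\item to find the true order of $L(\bp)$, for every $K$, $X$, $\beta$ and $\tau$;
\item to find which terms of \eqref{eq:old} can be removed while keeping the PLS directions.
\end{itemize}

For the first, we introduce an explicit deterministic quantity $\Phi_K$ and prove that, with probability at least $1-\delta$,
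\[
\frac{\delta^2}{CK}\,\Phi_K-\frac{\tau^2}{n}\Big(K+\ln\frac1\delta\Big)\le L(\bp)\le\frac{CK}{\delta^2}\,\Phi_K,
\]
where $C$ is a numerical constant. The factor $K/\delta^2$ cannot be improved on either side. For fixed $K$, PLS is consistent if and only if $\Phi_K\to0$.

For the second, we show that a different test replaces $\rho(\Sigma)\Tr(\Sigma)$ by $\Tr(\Sigma^2)$ in \eqref{eq:old}. No test removes the term $\Tr(\Sigma)/\lambda$, but a correction of the PLS coefficients does. For $K=1$, the corrected estimator satisfies
\[
\EE L(\tilde\beta)\le B_1+\frac{\tau^2}{n}\left(\frac{\Tr(\Sigma^2)}{\lambda^2}+C\right).
\]

Section~\ref{s:overview} recalls the estimator and defines $\Phi_K$. Section~\ref{s:main} states and discusses the main theorem. The test and the correction are studied in Section~\ref{s:low}. All proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm, $[A]$ is the column space of a matrix $A$, $\rho(A)$ is its spectral radius, and $\preceq$ is the semidefinite order. The letters $C$ and $c$ denote positive numerical constants which may change from line to line. We write $g(x)=1+2\sqrt x+2x$. Statements involving $\lambda$ assume $\sigma\ne0$.

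\section{A brief account of PLS}\label{s:overview}

\subsection{The Krylov representation}

Let $\mu_1\ge\dots\ge\mu_d>0$ be the non-zero eigenvalues of $\Sigma$, with multiplicity, and let $m$ be the number of distinct ones. The PLS algorithm ends after $m$ steps, so we take $1\le K\le m$. Set
\[
\hat G=(\hat\sigma,\Sigma\hat\sigma,\dots,\Sigma^{K-1}\hat\sigma),\qquad \hat\Theta=\hat G^T\Sigma\hat G .
\]
The matrix $\hat\Theta$ is almost surely invertible. By \citet{Helland}, PLS is least squares on $[\hat G]$:
\[
\bp=\hat G\hat\Theta^{-1}\hat G^T\hat\sigma .
\]
Let $G$ and $\Theta$ be the same matrices with $\sigma$ in place of $\hat\sigma$. The bias of the method is $B_K=\min_{u\in[G]}L(u)$. It is attained at $P_K(\Sigma)\sigma$ for a polynomial $P_K$ of degree less than $K$. For one component, $P_1=1/\lambda$.

The smallest loss available with the observed directions is the random variable
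\[
O_K=\min_{u\in[\hat G]}L(u).
\]
For a fixed polynomial $P$ of degree less than $K$, the vector $P(\Sigma)\hat\sigma$ belongs to $[\hat G]$. The variable $\frac1n\|XP(\Sigma)(\hat\sigma-\sigma)\|^2$ is a weighted $\chi^2$ variable with mean
\[
V(P)=\frac{\tau^2}{n}\Tr\big(\Sigma^2P(\Sigma)^2\big).
\]
A weighted $\chi^2$ variable with non-negative weights exceeds $g(x)$ times its mean with probability at most $e^{-x}$ \citep[Lemma~1]{LM}. Hence, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:oracle}
\sqrt{O_K}\le\sqrt{B_K}+\sqrt{g(x)V(P_K)} .
\end{equation}

\subsection{The deterministic rate}

Put $v_j=(\mu_j,\dots,\mu_j^K)^T$ and
\[
t=\sum_{j=1}^dv_j=\big(\Tr(\Sigma^k)\big)_{k\le K},\qquad
\bar\Theta=\EE\hat\Theta=\Big(\sigma^T\Sigma^{k+l-1}\sigma+\frac{\tau^2}{n}\Tr(\Sigma^{k+l})\Big)_{k,l\le K}.
\]
The matrix $\bar\Theta$ is invertible even when $\Theta$ is not. We define
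\begin{equation}\label{eq:Phi}
M_K=\min_{\deg P<K}\big\{L(P(\Sigma)\sigma)+V(P)\big\},\qquad
\Delta_K=\frac{\tau^4}{n^2}\,t^T\bar\Theta^{-1}t,\qquad \Phi_K=M_K+\Delta_K .
\end{equation}
Thus $M_K$ is the smallest risk of an estimator $P(\Sigma)\hat\sigma$ with deterministic $P$, and
\begin{equation}\label{eq:EO}
\EE O_K\le M_K\le B_K+V(P_K).
\end{equation}
The term $\Delta_K$ is the cost of the double use of $Y$. Indeed, the normal equations use $\hat G^T\hat\sigma$ in place of $\hat G^T\sigma$, and the difference has mean $\frac{\tau^2}{n}t$. We also need the leverage of the noise,
\[
\kappa_K=\frac{\tau^2}{n}\max_{j\le d}v_j^T\bar\Theta^{-1}v_j\le1 .
\]

\section{Theoretical results with $K$ components}\label{s:main}

\subsection{Non-asymptotic control}

Our main result concerns the usual PLS estimator, which depends neither on $\tau$ nor on $\delta$.

\begin{theorem}\label{th:main}
There is a numerical constant $C$ such that, for all $X,\beta,\tau$, all $K\le m$ and all $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$.
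\begin{enumerate}
\item[i)] The loss satisfies
\begin{equation}\label{eq:two}
\frac{\delta^2}{CK}\,\Phi_K-\frac{\tau^2}{n}\Big(K+\ln\frac1\delta\Big)\le L(\bp)\le\frac{CK}{\delta^2}\,\Phi_K .
\end{equation}
\item[ii)] The upper bound has the finer form
\[
L(\bp)\le O_K+\frac{CK}{\delta^2}\Big(\Delta_K+K\frac{\tau^2}{n}\Big).
\]
\item[iii)] If $5\kappa_K\ln(2K/\delta)\le1$, then
\[
L(\bp)\le O_K+16\Delta_K+C\frac{\tau^2}{n}\Big(K+\ln\frac1\delta\Big).
\]
\end{enumerate}
\end{theorem}

The additive term in \eqref{eq:two} can be dropped if one does not track the dependence on $K$ and $\delta$.

\begin{corollary}\label{cor:order}
There is a constant $C_{K,\delta}$, depending only on $K$ and $\delta$, such that with probability at least $1-\delta$,
\[
C_{K,\delta}^{-1}\,\Phi_K\le L(\bp)\le C_{K,\delta}\,\Phi_K .
\]
In particular, along any sequence of models \eqref{eq:model} with $K$ fixed, $L(\bp)\to0$ in probability if and only if $\Phi_K\to0$.
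\end{corollary}

Both multiplicative factors in \eqref{eq:two} have the right order.

\begin{proposition}\label{prop:sharp}
Let $K\ge1$ and $\delta\in(0,1/2]$. There is a model \eqref{eq:model} in which
\[
\PP\Big(L(\bp)>\frac{K}{72\,\delta^2}\,\Phi_K\Big)>\delta .
\]
There are also models, with $n\Phi_K/\tau^2$ arbitrarily large, in which
\[
\PP\Big(L(\bp)<\frac{72\,\delta^2}{K}\,\Phi_K\Big)>\delta .
\]
\end{proposition}

These results are proved in Appendix~\ref{s:proofmain}. The analyses of \citet{CGM23,CGM24} compare $\hat\Theta$ with $\Theta$, which requires a strong signal. We compare it with $\bar\Theta$, through small ball estimates that hold for every signal.

\subsection{Discussion}

For a single component, solving the minimization in \eqref{eq:Phi} gives
\begin{equation}\label{eq:Phi1}
\Phi_1=B_1+\frac{\tau^2}{n}\cdot
\frac{\sigma^T\Sigma\sigma\,\Tr(\Sigma^2)/\lambda^2+\frac{\tau^2}{n}\Tr(\Sigma)^2}
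{\sigma^T\Sigma\sigma+\frac{\tau^2}{n}\Tr(\Sigma^2)} .
\end{equation}
The last ratio is a weighted mean of $\Tr(\Sigma^2)/\lambda^2$ and of the effective rank $\Tr(\Sigma)^2/\Tr(\Sigma^2)$. The weight moves from the second to the first as the signal grows. When $\Sigma=I_p$, we find $\Phi_1=\tau^2p/n$ for every $\beta$.

The test of \citet{CGM23} compares $\hat\sigma^T\Sigma\hat\sigma$ with a multiple of $p_n=\frac{\tau^2}{n}\rho(\Sigma)\Tr(\Sigma)$. If $\sigma^T\Sigma\sigma\ge p_n$, then \eqref{eq:Phi1} gives
\[
\Phi_1\le B_1+\frac{\tau^2}{n}\left(\frac{\Tr(\Sigma)}{\rho(\Sigma)}+\frac{\Tr(\Sigma^2)}{\lambda^2}\right),
\]
and each term is at most its counterpart in \eqref{eq:old}. Formula \eqref{eq:Phi1} also gives the order of the loss below this threshold.

For $K$ components, let $D$ be the diagonal part of $\Theta$ and $R=D^{-1/2}\Theta D^{-1/2}$. Theorem~3.1 of \citet{CGM24} assumes
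\begin{equation}\label{eq:A2}
\lambda_{\min}(R)\,\Theta_{kk}\ge80K\ln\Big(\frac{6K}{\delta}\Big)\frac{\tau^2}{n}\rho(\Sigma)^k\Tr(\Sigma^k),\qquad k=1,\dots,K .
\end{equation}
It bounds the loss by $2B_K$ plus a remainder containing $\frac{\tau^2}{n}\mathrm{Cond}(D)\|\Lambda\|^2\sum_k\Tr(\Sigma^{2k})$, with a constant that depends on $R$. Here $\Lambda$ is the vector of coefficients of $P_K$.

Since $\bar\Theta\succeq\lambda_{\min}(R)D$, condition \eqref{eq:A2} implies $80\kappa_K\ln(6K/\delta)\le1$ and $\Delta_K\le\frac{\tau^2}{n}\Tr(\Sigma)/\rho(\Sigma)$. Item iii) and \eqref{eq:oracle} then give, with probability at least $1-2\delta$,
\[
L(\bp)\le2B_K+2g\Big(\ln\frac1\delta\Big)V(P_K)+C\frac{\tau^2}{n}\left(\frac{\Tr(\Sigma)}{\rho(\Sigma)}+K+\ln\frac1\delta\right).
\]
By the Cauchy--Schwarz inequality, $V(P_K)\le\frac{\tau^2}{n}\|\Lambda\|^2\sum_k\Tr(\Sigma^{2k})$. The condition numbers are therefore unnecessary under \eqref{eq:A2}, and items i) and ii) dispense with \eqref{eq:A2} itself.

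\section{Estimation with a weak signal}\label{s:low}

In this section $\tau$ is known, as it is for the estimator in \eqref{eq:old}.

\subsection{A test on the first PLS axis}

Let $K=1$. The product $\rho(\Sigma)\Tr(\Sigma)$ in \eqref{eq:old} is caused by the choice of the test. Suppose that $\beta$ is an eigenvector of $\Sigma$ with $\sigma^T\Sigma\sigma=p_n$. Then $B_1=0$, and $\hat\beta_\delta=0$ with probability at least $1-\delta$ \citep[Appendix~B.1]{CGM23}. On that event the loss is exactly $p_n/\lambda^2$. Testing the norm of $\hat\sigma$ gives a better bound.

\begin{proposition}\label{prop:test}
Let $\delta\in(0,1)$, $x=\ln(2/\delta)$ and $\nu^2=g(x)\frac{\tau^2}{n}\Tr(\Sigma)$. Set $\check\beta=\bp$ if $\|\hat\sigma\|>3\nu$, and $\check\beta=0$ otherwise. With probability at least $1-\delta$,
\[
L(\check\beta)\le2B_1+g(x)\frac{\tau^2}{n}\left(16\frac{\Tr(\Sigma)}{\lambda}+3\frac{\Tr(\Sigma^2)}{\lambda^2}\right).
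\]
\end{proposition}

For instance, let $\Sigma$ have one eigenvalue $\sqrt N$ and $N$ eigenvalues $1$, with $\lambda=1$. The remainder is then of order $N\tau^2/n$, against $N^{3/2}\tau^2/n$ in \eqref{eq:old}.

No test can remove the term $\Tr(\Sigma)/\lambda$. Let $\Sigma$ have one eigenvalue $1$ and $N$ eigenvalues $N^{-1/2}$, and let $\beta$ be a leading eigenvector with $L(0)=\sqrt N\tau^2/n$. Then
\begin{equation}\label{eq:example}
B_1=0,\qquad\frac{\Tr(\Sigma^2)}{\lambda^2}=2,\qquad\frac{\Tr(\Sigma)}{\lambda}=1+\sqrt N,\qquad\Delta_1\ge\sqrt N\,\frac{\tau^2}{n}.
\end{equation}
By Corollary~\ref{cor:order}, with probability at least $1-\delta$, both $0$ and $\bp$ have a loss of order at least $\sqrt N\tau^2/n$.

\subsection{An alternative procedure}

To remove $\Delta_K$, it is natural to subtract $\frac{\tau^2}{n}t$ from $\hat G^T\hat\sigma$. This amounts to minimizing the criterion of \citet{Mallows}. That correction is unstable when $\hat\Theta$ is nearly singular, so we subtract only as much of it as $\hat\Theta$ allows. For any $K\le m$, let $\hat\phi$ be the solution of least norm of the semidefinite program
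\begin{equation}\label{eq:sdp}
\max_{\phi\in[0,1]^d}\ \sum_{j=1}^d\phi_j\qquad\text{s.t.}\qquad\frac{\tau^2}{n}\sum_{j=1}^d\phi_jv_jv_j^T\preceq8\hat\Theta,
\end{equation}
and define
\[
\tilde\beta=\hat G\hat\Theta^{-1}\Big(\hat G^T\hat\sigma-\frac{\tau^2}{n}\sum_{j=1}^d\hat\phi_jv_j\Big).
\]
For $K=1$, one solves \eqref{eq:sdp} by filling the weights from the smallest eigenvalue upwards, as far as the constraint permits.

\begin{theorem}\label{th:corr}
Let $C_0=2520$. For all $X,\beta,\tau$, all $K\le m$ and all $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
L(\tilde\beta)\le O_K+C_0\frac{\tau^2}{n}\Big(K+\ln\frac1\delta\Big).
\]
Moreover,
\[
\EE L(\tilde\beta)\le\EE O_K+C_0K\frac{\tau^2}{n}\le B_K+V(P_K)+C_0K\frac{\tau^2}{n}.
\]
\end{theorem}

For $K=1$, combining this with \eqref{eq:oracle} and $\lambda^2\le\Tr(\Sigma^2)$ gives, with probability at least $1-\delta$,
\[
L(\tilde\beta)\le2B_1+C\ln\Big(\frac2\delta\Big)\frac{\tau^2}{n}\frac{\Tr(\Sigma^2)}{\lambda^2}.
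\]
In example \eqref{eq:example}, this gains a factor $\sqrt N$ over every tested version of PLS. For general $K$, the benchmark $O_K$ is at most the realized loss of any estimator with values in $[\hat G]$. This includes PLS with at most $K$ components and the ridge PLS estimator of \citet{CGM24}.

The closest result is that of \citet{LGH}, who refit the Krylov coefficients by leave-one-out. They reach the best risk in the Krylov space up to $O(1/n)$, for random designs with $p$ proportional to $n$, a bounded spectrum and a basis that is not nearly collinear. Mallows-type criteria are also used to aggregate affine estimators. \citet{Bellec} competes with the best member of a finite family, with a remainder depending on operator norms, and \citet{Peng} studies a truncated linear aggregate for bounded signals.

\section{Conclusion}

For a given number of components, the loss of PLS is of order $M_K+\Delta_K$ in probability, whatever the design and the signal. The first term is the risk of the best deterministic combination of the Krylov directions. The second comes from fitting the coefficients on the data that produced these directions, and it can be removed.

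We have not optimized the numerical constants. The proofs rely on the Gaussian distribution of the noise and concern the in-sample loss. Other noise distributions and random designs are not covered.

\appendix

\section{Technical results}

\subsection{Reduction to a sequence model}\label{s:reduction}

All statements are invariant when $Y$, $\beta$ and $\tau$ are multiplied by the same positive number. We therefore assume $\tau^2/n=1$ in all proofs.

Write $XX^T/n=\sum_{j\le d}\mu_j\psi_j\psi_j^T$ with orthonormal $\psi_j$, and put $y_j=\psi_j^TY/\sqrt n$ and $f_j=\psi_j^TX\beta/\sqrt n$. Then $y=f+\xi$ with $\xi\sim\mathcal N_d(0,I_d)$. Set
\[
w_j=1+f_j^2,\qquad z_j=\frac{y_j^2}{w_j},\qquad h_j=\frac{f_j^2}{w_j},\qquad\eta_j=h_jy_j-f_j=\xi_j-\frac{y_j}{w_j}.
\]
We have $\EE z_j=1$, $\EE\eta_j^2=h_j\le1$, $\EE\xi_jy_j=1$ and $\operatorname{Var}(\xi_jy_j)=f_j^2+2\in[w_j,2w_j]$.

Products of vectors of $\RR^d$ are taken coordinatewise. The coordinates of $XP(\Sigma)\hat\sigma/\sqrt n$ are $qy$, where $q_j=\mu_jP(\mu_j)$. As $P$ varies, $q$ ranges over $\Q=\{(v_j^T\theta)_{j\le d}:\theta\in\RR^K\}$. The $v_j$ span $\RR^K$ by the Vandermonde formula, and
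\[
\hat\Theta=\sum_jy_j^2v_jv_j^T,\qquad\bar\Theta=\sum_jw_jv_jv_j^T,\qquad\hat G^T\hat\sigma=\sum_jy_j^2v_j .
\]
Let $\Pi$ be the orthogonal projection on $\{qy:q\in\Q\}$. The PLS fit is $\Pi y$, so
\begin{equation}\label{eq:pyth}
L(\bp)=O_K+\|\Pi\xi\|^2,\qquad O_K=\|f-\Pi f\|^2 .
\end{equation}

In the rest of this appendix, $v_1,\dots,v_d$ may be any deterministic non-zero vectors spanning $\RR^k$, with $\Q$ and $\Pi$ defined accordingly. We write $H=\sum_jy_j^2v_jv_j^T$, $\bar H=\EE H$, $\bar H_J=\sum_{j\in J}w_jv_jv_j^T$ and $\|b\|_A^2=b^TAb$. For every $u\in\RR^d$,
\begin{equation}\label{eq:proj}
\|\Pi u\|=\Big\|\sum_ju_jy_jv_j\Big\|_{H^{-1}} .
\end{equation}

\subsection{Laplace transforms}

\begin{lemma}\label{lem:laplace}
Let $a,b\in\RR$, $D=1-2a+2b$ and $u=f_j^2(2b-a^2)$. If $D>0$ and $D+u>0$, then
\begin{equation}\label{eq:laplace}
\EE e^{a\xi_jy_j-by_j^2}=D^{-1/2}e^{-u/(2D)}\le(D+u)^{-1/2}.
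\end{equation}
Moreover, for any real Gaussian variable $U$, centered or not:
\begin{enumerate}
\item[i)] $\EE e^{-bU^2}\le(1+2b\,\EE U^2)^{-1/2}$ for $b\ge0$;
\item[ii)] if $\EE U^2=1$, then $\PP(U^2\le s)\le\sqrt{es}$ for $s>0$, and $\EE|U|^{-1/2}\le e$;
\item[iii)] if $\EE U^2\le1$, then $\EE e^{U^2/4}\le e^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
After multiplication by the density of $y_j$, the exponent is $-\frac12[Dy^2-2(1-a)f_jy+f_j^2]$. Integration gives the equality in \eqref{eq:laplace}, since $D-(1-a)^2=2b-a^2$. The inequality follows from $De^{u/D}\ge D+u$.

Item i) is the case $a=0$ after scaling, and it is clear for constant $U$. For ii), Markov's inequality gives $\PP(U^2\le s)\le e^{bs}(2b)^{-1/2}$, and we take $b=1/(2s)$. It follows that
\[
\EE|U|^{-1/2}\le\int_0^\infty\min(1,\sqrt e\,r^{-2})\,dr=2e^{1/4}\le e.
\]
Finally, if $U\sim\mathcal N(\alpha,s)$ with $\alpha^2+s\le1$, then $\EE e^{U^2/4}=(1-s/2)^{-1/2}e^{\alpha^2/(4-2s)}\le e^{(s+\alpha^2)/2}$.
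\end{proof}

\subsection{Control of $H^{-1}$}

We use the following inequality of \citet[Theorem~3.6]{Tropp}. For independent positive semidefinite random matrices $A_j$ and any $b>0$,
\begin{equation}\label{eq:tropp}
\PP\Big(\lambda_{\min}\Big(\sum_jA_j\Big)\le s\Big)\le e^{bs}\,\Tr\exp\Big(\sum_j\ln\EE e^{-bA_j}\Big).
\end{equation}
If $A=z\,uu^T$ with $z\ge0$ random and $u\ne0$ deterministic, then
\begin{equation}\label{eq:rankone}
\ln\EE e^{-bA}=\|u\|^{-2}\ln\big(\EE e^{-b\|u\|^2z}\big)\,uu^T .
\end{equation}
The set $S$ below is obtained by the row reweighting idea of \citet{Cohen}.

\begin{lemma}\label{lem:inverse}
\begin{enumerate}
\item[i)] With $\kappa=\max_j\|v_j\|^2_{\bar H^{-1}}$, we have $\PP(H\succeq\bar H/8)\ge1-ke^{-1/(5\kappa)}$.
\item[ii)] There is a deterministic set $S$, with $|S|\le2k$, such that $\PP(H\succeq s\bar H_{S^c})\ge1-eks$ for all $s>0$.
\item[iii)] For every deterministic $b\in\RR^k$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
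\[
\|b\|^2_{H^{-1}}\le136\,k\,\delta^{-2}\,\|b\|^2_{\bar H^{-1}}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
i) After a change of basis, $\bar H=I_k$. The equality in \eqref{eq:laplace} gives $\ln\EE e^{-by_j^2}\le-bw_j/(1+2b)$ for $b\ge0$. By \eqref{eq:tropp} and \eqref{eq:rankone},
\[
\PP\big(\lambda_{\min}(H)\le1/8\big)\le k\exp\Big(\frac b8-\frac{b}{1+2b\kappa}\Big).
\]
Take $b=1/\kappa$ and note that $1/3-1/8\ge1/5$.

ii) Put $u_j=\sqrt{w_j}\,v_j$ and fix $r>0$. For $\omega\in(0,1]^d$, let $N=rI_k+\sum_j\omega_ju_ju_j^T$. The function $\frac12\sum_j\ln\omega_j-\ln\det N$ tends to $-\infty$ when a coordinate of $\omega$ tends to $0$. It therefore has a maximizer, which we fix.

Let $\tilde u_j=\sqrt{\omega_j}N^{-1/2}u_j$ and $\ell_j=\|\tilde u_j\|^2$. The derivative of the function in $\ln\omega_j$ is $\frac12-\ell_j$. Hence $\ell_j\le\frac12$ for all $j$, with equality on $S=\{j:\omega_j<1\}$. Since $rN^{-1}+\sum_j\tilde u_j\tilde u_j^T=I_k$, we have $\sum_j\ell_j\le k$, and so $|S|\le2k$.

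By \eqref{eq:rankone}, Lemma~\ref{lem:laplace}~i) and concavity of the logarithm,
\[
\ln\EE e^{-bz_j\tilde u_j\tilde u_j^T}\preceq-\frac{\ln(1+2b\ell_j)}{2\ell_j}\,\tilde u_j\tilde u_j^T\preceq-\ln(1+b)\,\tilde u_j\tilde u_j^T .
\]
Also $-brN^{-1}\preceq-\ln(1+b)\,rN^{-1}$. Apply \eqref{eq:tropp} to $rN^{-1}+\sum_jz_j\tilde u_j\tilde u_j^T$ with $b=1/s$. Outside an event of probability at most $ke^{bs}/(1+b)\le eks$, we get
\[
rI_k+H\succeq rI_k+\sum_j\omega_jz_ju_ju_j^T\succeq sN\succeq s\bar H_{S^c}.
\]
Now let $r$ decrease to $0$ along a sequence on which $S$ is constant. The events $\{rI_k+H\succeq s\bar H_{S^c}\}$ decrease to the required event.

iii) Assume $b\neq0$ and let $a_j=u_j^T\bar H^{-1}b$. Then $b=\sum_ja_ju_j$ and $\|a\|=\|b\|_{\bar H^{-1}}$. For every $\theta$,
\[
|b^T\theta|\le\Big(\sum_{j\in S}\frac{a_j^2}{z_j}\Big)^{1/2}\|\theta\|_H+\|a\|\,\|\theta\|_{\bar H_{S^c}} .
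\]
By ii), $\bar H_{S^c}\preceq(2ek/\delta)H$ with probability at least $1-\delta/2$. By Lemma~\ref{lem:laplace}~ii), for $s>0$,
\[
\PP\Big(\sum_{j\in S}\frac{a_j^2}{z_j}>s\Big)\le\sum_{j\in S}\EE\min\Big(1,\frac{a_j^2}{sz_j}\Big)\le\sum_{j\in S}\int_0^1|a_j|\sqrt{\frac{e}{sr}}\,dr\le2\|a\|\sqrt{\frac{2ek}{s}} .
\]
The last bound equals $\delta/2$ for $s=32ek\|a\|^2/\delta^2$. The claim follows from $(\sqrt{32}+\sqrt2)^2e\le136$.
\end{proof}

\subsection{Uniform deviation inequalities}

The next lemma gives deviation bounds even when $H$ is much smaller than $\bar H$. It combines Gaussian smoothing, as in the PAC-Bayesian analysis of \citet{AC}, with the determinant inequality behind the geometric Brascamp--Lieb inequality \citep{Ball}.

\begin{lemma}\label{lem:sup}
For each $j$, let $F_j$ be a $C^2$ random function on $\RR$ which depends only on $y_j$. Let $U_j$ be an affine function of $y_j$ with $\EE U_j^2\le1$. Assume that, for all $a\in\RR$,
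\begin{enumerate}
\item[(a)] $F_j''(a)\ge-4y_j^2-2$;
\item[(b)] $\EE e^{F_j(a)}\le(1+\frac23w_ja^2)^{-1/2}$;
\item[(c)] $F_j(a)\le1+U_j^2/4-a^2y_j^2$.
\end{enumerate}
Then $\Xi=\sup_{\theta\in\RR^k}\sum_jF_j(v_j^T\theta)$ satisfies $\EE\Xi\le9k$ and $\PP(\Xi>9k+5x)\le e^{-x}$ for all $x>0$.
\end{lemma}

\begin{proof}
We may assume $\bar H=I_k$. Let $u_j=\sqrt{w_j}\,v_j$ and $\ell_j=\|u_j\|^2\le1$, so that $\sum_j\ell_j=k$. The set $J=\{j:\ell_j>1/2\}$ has at most $2k$ elements. Write $F(\theta)=\sum_jF_j(v_j^T\theta)$ and $\mathcal I=\int_{\RR^k}e^{F}$.

Let $\zeta\sim\mathcal N_k(0,I_k/8)$, whose entropy is $\frac k2\ln(\pi e/4)$. Jensen's inequality and then (a) give, for every $\theta$,
\begin{equation}\label{eq:smooth}
\ln\mathcal I-\frac k2\ln\frac{\pi e}{4}\ge\EE_\zeta F(\theta+\zeta)\ge F(\theta)-A_1-\frac k8,\qquad A_1=\frac14\sum_j\ell_jz_j .
\end{equation}

We now bound $\mathcal I$. For positive numbers $\omega_j$, the Cauchy--Binet formula and the inequality of arithmetic and geometric means give
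\begin{equation}\label{eq:det}
\det\Big(\sum_j\omega_ju_ju_j^T\Big)=\sum_{|I|=k}p_I\prod_{j\in I}\omega_j\ge\prod_j\omega_j^{\ell_j},
\end{equation}
where $p_I=\det((u_j)_{j\in I})^2$. We used $\sum_Ip_I=1$ and $\sum_{I\ni j}p_I=\ell_j$. These follow by evaluating the equality in \eqref{eq:det}, and its derivatives, at $\omega=(1,\dots,1)$.

Let $\gamma_j$ be independent standard Gaussian variables, independent of $y$. The right side of (b) equals $\EE e^{-w_ja^2\gamma_j^2/3}$. Put $\omega_j=z_j$ on $J$ and $\omega_j=\gamma_j^2$ off $J$, and define
\[
A_2=\frac14\sum_{j\in J}U_j^2,\qquad A_3=-\frac12\sum_{j\in J}\ell_j\ln z_j .
\]
Using (c) on $J$, (b) off $J$, and then \eqref{eq:det},
\begin{align*}
\EE\big[\mathcal I\mid(y_j)_{j\in J}\big]
&\le e^{2k+A_2}\,\EE_\gamma\int\exp\Big(-\frac13\sum_j\omega_j(u_j^T\theta)^2\Big)d\theta\\
&\le(3\pi)^{k/2}e^{2k+A_2+A_3}\prod_{j\notin J}\EE|\gamma_j|^{-\ell_j}\le(3\pi)^{k/2}e^{4k+A_2+A_3}.
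\end{align*}
In the last step, $\EE|\gamma_j|^{-\ell_j}\le(\EE|\gamma_j|^{-1/2})^{2\ell_j}\le e^{2\ell_j}$ because $2\ell_j\le1$.

Thus $A_4=\ln\mathcal I-\frac k2\ln(3\pi)-4k-A_2-A_3$ satisfies $\EE e^{A_4}\le1$. Since $\frac12\ln(12/e)+\frac18\le1$, inequality \eqref{eq:smooth} yields
\[
\Xi\le5k+A_1+A_2+A_3+A_4 .
\]
Independence of the $y_j$, Jensen's inequality and Lemma~\ref{lem:laplace} give $\EE e^{A_1}\le e^{k/2}$, $\EE e^{A_2}\le e^k$ and $\EE e^{A_3/2}\le e^k$. H\"older's inequality with weights $(\frac15,\frac15,\frac25,\frac15)$ then gives $\EE e^{\Xi/5}\le e^{9k/5}$. Both claims follow.
\end{proof}

\begin{proposition}\label{prop:eta}
For $x>0$, with probability at least $1-e^{-x}$, we have $\|\Pi\eta\|^2\le72(k+x)$.
\end{proposition}

\begin{proof}
Take $F_j(a)=a\eta_jy_j-2a^2y_j^2$, so that $\Xi=\|\Pi\eta\|^2/8$. Conditions (a) and (c) hold with $U_j=\eta_j$. For (b), use \eqref{eq:laplace} with $b=a/w_j+2a^2$. Then $D=1-2ah_j+4a^2>0$ and $D+u=1+4a^2+3a^2f_j^2\ge1+3w_ja^2$.
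\end{proof}

In the next proof, the function $\chi$ is in the spirit of the influence function of \citet{Catoni}. Packing programs such as \eqref{eq:sdp}, and the Gaussian rounding of their duals, come from robust mean estimation \citep{CDG,DL}.

\begin{proposition}\label{prop:weights}
Let $\hat\phi$ maximize $\sum_j\phi_j$ over the $\phi\in[0,1]^d$ such that $\sum_j\phi_jv_jv_j^T\preceq8H$. Put $\hat Z=\sum_j(\xi_jy_j-\hat\phi_j)v_j$ and $C_0=2520$. Then $\EE\|\hat Z\|^2_{H^{-1}}\le C_0k$ and, for $x>0$,
\[
\PP\big(\|\hat Z\|^2_{H^{-1}}>C_0(k+x)\big)\le e^{-x}.
\]
\end{proposition}

\begin{proof}
Define
\[
\chi(a)=\frac12\ln\frac{1-2a+4a^2}{1+a^2}.
\]
The ratio lies in $[\frac23,\frac92]$, so $-\frac14\le\chi\le1$. For $s>0$, the second derivative of $a\mapsto\frac12\ln((a-a_0)^2+s)$ lies in $[-\frac1{8s},\frac1s]$. Using $s=3/16$ for the numerator and $s=1$ for the denominator, we get $\chi''\ge-2$. As $\chi(0)=0$ and $\chi'(0)=-1$, it follows that
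\begin{equation}\label{eq:chi1}
\chi(a)\ge\max\Big(-a-a^2,-\frac14\Big).
\end{equation}
Moreover,
\begin{equation}\label{eq:chi2}
\chi(a)+\chi(-a)=\frac12\ln\frac{1+4a^2+16a^4}{(1+a^2)^2}\ge\ln\frac{1+2a^2}{1+a^2}\ge\frac{a^2}{1+2a^2}.
\end{equation}

Take $F_j(a)=a\xi_jy_j-2a^2y_j^2+\chi(a)$ in Lemma~\ref{lem:sup}. Conditions (a) and (c) hold with $U_j=\xi_j$. By \eqref{eq:laplace} with $b=2a^2$,
\[
\EE e^{F_j(a)}\le\Big(1+a^2+3a^2f_j^2\,\frac{1+a^2}{1-2a+4a^2}\Big)^{-1/2},
\]
which gives (b). It now suffices to prove that $\|\hat Z\|^2_{H^{-1}}\le280\,\Xi$.

We first bound the discarded weight. From $F(\theta)+F(-\theta)\le2\Xi$ and \eqref{eq:chi2},
\[
\sum_j\frac{(v_j^T\theta)^2}{1+2(v_j^T\theta)^2}\le4\|\theta\|_H^2+2\Xi\qquad\text{for all }\theta .
\]
Fix $y$ and a matrix $W\succeq0$, and average over $\theta\sim\mathcal N_k(0,W/6)$. For $U\sim\mathcal N(0,s/6)$ with $s>0$, the Cauchy--Schwarz inequality gives
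\[
\EE\frac{U^2}{1+2U^2}\ge\frac{(\EE U^2)^2}{\EE U^2+2\EE U^4}=\frac{s}{6(1+s)}\ge\frac{\min(1,s)}{12}.
\]
Hence $\sum_j\min(1,v_j^TWv_j)\le8\Tr(WH)+24\Xi$. The expression in braces below is affine in $\phi$ and in $W$, and $[0,1]^d$ is compact. The minimax theorem therefore gives
\begin{align*}
\sum_j(1-\hat\phi_j)&=\min_{\phi\in[0,1]^d}\ \sup_{W\succeq0}\Big\{\sum_j\big(1-\phi_j+\phi_jv_j^TWv_j\big)-8\Tr(WH)\Big\}\\
&=\sup_{W\succeq0}\Big(\sum_j\min(1,v_j^TWv_j)-8\Tr(WH)\Big)\le24\,\Xi .
\end{align*}

By \eqref{eq:chi1}, $\chi(a)\ge-\hat\phi_j(a+a^2)-(1-\hat\phi_j)/4$. Together with the constraint on $\hat\phi$, this gives for every $\theta$
\[
\Xi\ge F(\theta)\ge\hat Z^T\theta-10\|\theta\|_H^2-6\,\Xi .
\]
Maximizing in $\theta$ yields $\|\hat Z\|^2_{H^{-1}}/40\le7\,\Xi$.
\end{proof}

\section{Proof of the results of Section~\ref{s:main}}\label{s:proofmain}

We return to $v_j=(\mu_j,\dots,\mu_j^K)^T$. Thus $H=\hat\Theta$, $\bar H=\bar\Theta$ and $\Delta_K=\|t\|^2_{\bar H^{-1}}$.

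\subsection{Study of $\Phi_K$}

Equip $\RR^d$ with the norm $|q|_w^2=\sum_jw_jq_j^2$. The risk of $qy$ is
\[
\mathcal R(q)=\sum_j\big((1-q_j)^2f_j^2+q_j^2\big)=|q-h|_w^2+\sum_jh_j .
\]
Consequently
\begin{equation}\label{eq:M}
M_K=A+\sum_jh_j,\qquad A=\min_{q\in\Q}|q-h|_w^2 .
\end{equation}
Let $\bar q$ and $q^*$ be the projections of $(1,\dots,1)$ and $h$ on $\Q$ for this norm. Since $1-h_j=1/w_j$, we have $\bar q_j-q^*_j=v_j^T\bar H^{-1}t$, so $|\bar q-q^*|_w^2=\Delta_K$. By Pythagoras' theorem, $\Phi_K=\mathcal R(\bar q)$.

Let $E$ be the set of distinct eigenvalues $\mu_j$ at which $\bar q_j\ge1$, and suppose that $|E|<K/2$. Then $q_j=\mu_j\prod_{\mu\in E}(\mu_j-\mu)^2$ defines an element of $\Q$. Some eigenvalue lies outside $E$, so $\sum_jw_j(1-\bar q_j)q_j>0$. This contradicts the definition of $\bar q$. Hence
\begin{equation}\label{eq:K2}
\Phi_K\ge\sum_j\bar q_j^{\,2}\ge K/2 .
\end{equation}

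\subsection{Upper bounds in Theorem~\ref{th:main}}

Let $S$ be the set of Lemma~\ref{lem:inverse}~ii). Put $t'=\sum_{j\notin S}v_j$ and $Z=\sum_{j\notin S}(\xi_jy_j-1)v_j$. Splitting $\xi$ along $S$ and using \eqref{eq:proj},
\[
\|\Pi\xi\|\le\Big(\sum_{j\in S}\xi_j^2\Big)^{1/2}+\|Z\|_{H^{-1}}+\|t'\|_{H^{-1}} .
\]
By Markov's inequality, the first term is at most $\sqrt{2K/\delta}$ with probability at least $1-\delta$.

The vector $Z$ is centered, lies in the range of $\bar H_{S^c}$, and has covariance at most $2\bar H_{S^c}$. Denoting the pseudo-inverse by $+$, we get $Z^T\bar H_{S^c}^+Z\le2K/\delta$ with probability at least $1-\delta$. Also $\bar H_{S^c}\preceq(eK/\delta)H$ with probability at least $1-\delta$. On these two events, $\|Z\|^2_{H^{-1}}\le2eK^2/\delta^2$.

For any set $J$ and any $\theta$, we have $\sum_{j\in J}v_j^T\theta\le\sqrt{|J|}\,\|\theta\|_{\bar H}$ because $w_j\ge1$. Thus
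\begin{equation}\label{eq:partial}
\Big\|\sum_{j\in J}v_j\Big\|^2_{\bar H^{-1}}\le|J| .
\end{equation}
It follows that $\|t'\|_{\bar H^{-1}}\le\sqrt{\Delta_K}+\sqrt{2K}$, and Lemma~\ref{lem:inverse}~iii) bounds the third term.

Altogether, $\|\Pi\xi\|^2\le CK\delta^{-2}(\Delta_K+K)$ with probability at least $1-4\delta$. Replacing $\delta$ by $\delta/4$ and using \eqref{eq:pyth} proves item ii).

By \eqref{eq:EO} and Markov's inequality, $O_K\le4M_K/\delta$ with probability at least $1-\delta/4$. Item ii) at level $\delta/4$ and \eqref{eq:K2} then give the upper bound in \eqref{eq:two} with probability at least $1-\delta/2$.

Under the assumption of item iii), Lemma~\ref{lem:inverse}~i) gives $8H\succeq\bar H\succeq\sum_jv_jv_j^T$ with probability at least $1-\delta/2$. On this event, all the weights $\hat\phi_j$ of Proposition~\ref{prop:weights} equal $1$, and
\[
\|\Pi\xi\|^2=\|\hat Z+t\|^2_{H^{-1}}\le2\|\hat Z\|^2_{H^{-1}}+16\Delta_K .
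\]
That proposition, with $x=\ln(2/\delta)$, proves item iii).

\subsection{Lower bound in Theorem~\ref{th:main}}

Let $x=\ln(1/\delta)$. By \eqref{eq:M}, $\Phi_K=\Delta_K+\sum_jh_j+A$. We bound the three terms in turn.

\emph{The term $\Delta_K$.} Let $q_j=v_j^T\bar H^{-1}t/\sqrt{\Delta_K}$. Then $q\in\Q$ and $\EE\|qy\|^2=1$. The variable $\xi^T(qy)$ has mean $\sqrt{\Delta_K}$ and variance at most $2$, and it is at most $\|\Pi\xi\|\,\|qy\|$. By the inequalities of Chebyshev and Markov, with probability at least $1-2\delta$,
\begin{equation}\label{eq:low1}
\sqrt{\Delta_K}\le\big(\|\Pi\xi\|+\sqrt2\big)/\sqrt\delta .
\end{equation}

\emph{The term $\sum_jh_j$.} Put $v_j'=(v_j^T,h_j)^T$ if $h\notin\Q$, and $v_j'=v_j$ otherwise. Let $\Pi'$, $H'$ and $\bar H'$ be the objects attached to these deterministic vectors. The range of $\Pi'$ contains both $hy$ and the range of $\Pi$. Since $\eta=hy-f$,
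\[
\|\eta\|^2=\|f-\Pi'f\|^2+\|\Pi'\eta\|^2\le O_K+\|\Pi'\eta\|^2 .
\]
By Lemma~\ref{lem:laplace}~i), $\EE e^{-\|\eta\|^2/2}\le\prod_j(1+h_j)^{-1/2}\le e^{-\sum_jh_j/4}$. Markov's inequality and Proposition~\ref{prop:eta} now give, with probability at least $1-2\delta$,
\begin{equation}\label{eq:low2}
\sum_jh_j\le2\|\eta\|^2+4x,\qquad\|\eta\|^2\le O_K+72(K+1+x).
\end{equation}

\emph{The term $A$.} If $h\in\Q$, then $A=0$. Otherwise, let $\hat A=\min_{q\in\Q}\|(q-h)y\|^2$. The triangle inequality gives $\hat A\le2O_K+2\|\eta\|^2$. By the Schur complement formula, $1/\hat A$ and $1/A$ are the last diagonal entries of $(H')^{-1}$ and $(\bar H')^{-1}$. Apply Lemma~\ref{lem:inverse}~iii) to the last basis vector of $\RR^{K+1}$. With probability at least $1-\delta$,
\begin{equation}\label{eq:low3}
A\le272\,(K+1)\,\delta^{-2}\big(O_K+\|\eta\|^2\big).
\end{equation}

Combining \eqref{eq:pyth} with \eqref{eq:low1}, \eqref{eq:low2} and \eqref{eq:low3}, we obtain
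\[
\Phi_K\le CK\delta^{-2}\big(L(\bp)+K+x\big)
\]
with probability at least $1-5\delta$. Replace $\delta$ by $\delta/10$ and use $\ln10\le3K$. The lower bound in \eqref{eq:two} then holds with probability at least $1-\delta/2$. This completes the proof of Theorem~\ref{th:main}.\qed

\subsection{Proof of Corollary~\ref{cor:order}}

By \eqref{eq:two}, it suffices to show that $L(\bp)\ge c\delta^5$ with probability at least $1-\delta$. Let $Q=\sum_j\mu_j\xi_jy_j$ and $s=\sum_j\mu_j^2w_j$. Since $(\mu_j)_j\in\Q$,
\[
L(\bp)\ge\|\Pi\xi\|^2\ge\frac{Q^2}{\sum_j\mu_j^2y_j^2} .
\]
The denominator is at most $2s/\delta$ with probability at least $1-\delta/2$.

A non-zero polynomial $Q$ of degree two in a standard Gaussian vector satisfies $\PP(|Q|\le r(\EE Q^2)^{1/2})\le C\sqrt r$ for all $r>0$ \citep[Theorem~8]{CW}. Here $\EE Q^2\ge\operatorname{Var}Q\ge s$. Hence $Q^2\ge c\delta^4s$ with probability at least $1-\delta/2$.\qed

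\subsection{Proof of Proposition~\ref{prop:sharp}}

Any eigenvalues and any vector $f$ can be obtained with a diagonal design. For $k\le K$, take $f_k=0$ and $\mu_k=2+\cos\frac{(k-1)\pi}{K-1}$, with $\mu_1=2$ if $K=1$.

Write the first basis vector of $\RR^K$ as $e_1=\sum_{k\le K}\alpha_kv_k$. This means that $P(0)=\sum_k\alpha_k\mu_kP(\mu_k)$ whenever $\deg P<K$. Lagrange interpolation gives
\[
|\alpha_k|=\frac{\mu_1\cdots\mu_K}{\mu_k^2\prod_{l\le K,\,l\ne k}|\mu_k-\mu_l|}.
\]
For these Chebyshev points, the product in the denominator is the same at all interior points and twice as large at the two endpoints \citep[Section~5]{BT}. Since $1\le\mu_k\le3$, we get $\max_k|\alpha_k|\le18\min_k|\alpha_k|$. Hence $(\sum_k|\alpha_k|)^2\ge K\|\alpha\|^2/18$. Define
\[
\Gamma=\frac{1}{\|\alpha\|^2}\sum_{k\le K}\frac{\alpha_k^2}{\xi_k^2}.
\]
The variable $\xi_k^{-2}$ has the L\'evy distribution, with Laplace transform $e^{-\sqrt{2s}}$. So $\Gamma$ has the same distribution as $(\sum_k|\alpha_k|)^2/(\|\alpha\|^2\xi_1^2)$, and
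\[
\PP\Big(\Gamma>\frac{K}{72\delta^2}\Big)\ge\PP(|\xi_1|<2\delta)>\delta .
\]
It remains to build models in which $L(\bp)/\Phi_K$ converges in probability to $\Gamma$, and models in which it converges to $1/\Gamma$ while $\Phi_K\to\infty$.

\emph{First family.} Add $N$ eigenvalues equal to $N^{-3/4}$ and take $f=0$. Then $\Phi_K=\|t\|^2_{\bar H^{-1}}$ and $L(\bp)=\|b\|^2_{H^{-1}}$, where $b=\sum_j\xi_j^2v_j$. As $N\to\infty$, the law of large numbers gives
\[
N^{-1/4}t\to e_1,\qquad N^{-1/4}b\to e_1,\qquad\bar H\to\sum_{k\le K}v_kv_k^T,\qquad H\to\sum_{k\le K}\xi_k^2v_kv_k^T .
\]
The vectors $v_1,\dots,v_K$ form a basis, so $L(\bp)/\Phi_K\to\Gamma$.

\emph{Second family.} Add one eigenvalue $\mu_d=r$, with $d=K+1$ and $f_d=r^{-2}$, and let $r\to0$. Write $v_d=\sum_{k\le K}a_kv_k$, so that $a_k/r\to\alpha_k$. The space $\Q$ is the hyperplane with normal vector $(-a_1,\dots,-a_K,1)$. The formula for the distance to a hyperplane gives
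\[
O_K=\frac{(f_d/y_d)^2}{\sum_{k\le K}a_k^2/\xi_k^2+1/y_d^2},\qquad A=\frac{h_d^2}{\sum_{k\le K}a_k^2+1/w_d}.
\]
Hence $r^2O_K\to1/(\Gamma\|\alpha\|^2)$ and $r^2A\to1/\|\alpha\|^2$. The other terms stay bounded: $\|\Pi\xi\|\le\|\xi\|$, $\sum_jh_j\le1$, and $\Delta_K\le K+1$ by \eqref{eq:partial}. Therefore $\Phi_K\to\infty$ and $L(\bp)/\Phi_K\to1/\Gamma$.\qed

\section{Proof of the results of Section~\ref{s:low}}

\subsection{Proof of Proposition~\ref{prop:test}}

The variable $\|\hat\sigma-\sigma\|^2$ is a weighted $\chi^2$ variable with mean $\Tr(\Sigma)$. With probability at least $1-\delta$, both $\|\hat\sigma-\sigma\|\le\nu$ and \eqref{eq:oracle} hold. We work on this event. By Pythagoras' theorem, $L(0)=B_1+\|\sigma\|^2/\lambda$.

If $\|\hat\sigma\|\le3\nu$, then $\|\sigma\|\le4\nu$, and $L(\check\beta)=L(0)\le B_1+16\nu^2/\lambda$.

Suppose now that $\|\hat\sigma\|>3\nu$. By \eqref{eq:pyth} and the Cauchy--Schwarz inequality,
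\begin{align*}
L(\bp)-O_1&=\frac{(\hat\sigma^T(\hat\sigma-\sigma))^2}{\hat\sigma^T\Sigma\hat\sigma}\le\nu^2\frac{\|\hat\sigma\|^2}{\hat\sigma^T\Sigma\hat\sigma},\\
L(0)&\ge\frac{(\hat\sigma^T\sigma)^2}{\hat\sigma^T\Sigma\hat\sigma}\ge(\|\hat\sigma\|-\nu)^2\frac{\|\hat\sigma\|^2}{\hat\sigma^T\Sigma\hat\sigma}.
\end{align*}
Since $\|\sigma\|\le\|\hat\sigma\|+\nu\le2(\|\hat\sigma\|-\nu)$, we deduce
\[
L(\bp)-O_1\le\frac{\nu^2}{(\|\hat\sigma\|-\nu)^2}\Big(B_1+\frac{\|\sigma\|^2}{\lambda}\Big)\le\frac{B_1}{4}+\frac{4\nu^2}{\lambda}.
\]
Finally, \eqref{eq:oracle} gives $O_1\le\frac74B_1+\frac73g(x)\Tr(\Sigma^2)/\lambda^2$. Adding the last two bounds proves the result.\qed

\subsection{Proof of Theorem~\ref{th:corr}}

In the coordinates of Section~\ref{s:reduction}, the fit of $\tilde\beta$ is $(y_jv_j^T\tilde\theta)_j$ and $\Pi f=(y_jv_j^T\theta^*)_j$, where
\[
\tilde\theta=H^{-1}\sum_j(y_j^2-\hat\phi_j)v_j,\qquad\theta^*=H^{-1}\sum_jf_jy_jv_j .
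\]
Thus $\tilde\theta-\theta^*=H^{-1}\hat Z$, and Pythagoras' theorem gives $L(\tilde\beta)=O_K+\|\hat Z\|^2_{H^{-1}}$. The theorem follows from Proposition~\ref{prop:weights} and \eqref{eq:EO}.\qed

\end{document}
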